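# Stability of optimised adaptive importance samplers without projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimised adaptive importance samplers (OAIS) tune a parametric proposal by stochastic gradient descent on the $\chi^2$-divergence. The gradient grows exponentially with the parameter, so the available guarantees require projected, truncated or damped iterates, and the plain recursion is generally expected to explode. We determine its behaviour for Gaussian proposals with an adapted mean and targets $\pi\propto e^{-V}$ that are at least as log-concave as the proposal, in any dimension and for any number of samples. With exact gradients, the iterates diverge from every distant starting point. With stochastic gradients and a constant step-size, they diverge almost surely from every starting point. With stochastic gradients and polynomially decreasing step-sizes, however, the noise can restore stability. If $V(x)$ is comparable to a regular radial profile $U(|x|)$, the iterates converge almost surely from every starting point if and only if $\int^\infty v\,\mathrm dv/U(v)=\infty$. Thus targets with Gaussian tails are stable, while targets with slightly lighter tails are not. For Gaussian tails, the probability of being far from the optimum at iteration $t$ decays like a power of $\log t$.

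## 1 Introduction

Adaptive importance sampling (AIS) estimates expectations under a target distribution while learning a proposal from its own samples (Bugallo et al., 2017). A natural criterion for the adaptation is the second moment $\rho(\theta)$ of the weights. It controls the mean squared error (MSE) of the estimators (Agapiou et al., 2017) and is convex over an exponential family (Ryu and Boyd, 2014). Akyildiz and Míguez (2021) combined these facts to analyse *optimised adaptive importance samplers* (OAIS). After $t$ steps of stochastic gradient descent (SGD) with $N$ samples each, their MSE bound for the last iterate is $\mathcal O(\rho^\star/N+\log t/(\sqrt tN))$, where $\rho^\star=\min\rho$. Every step is followed by a projection onto a compact set, which has to be chosen before the location of the target is known.

Other analyses also include a safeguard. Arouna (2004) and Lapeyre and Lelong (2011) restart the recursion whenever it leaves a growing compact set. Lemaire and Pagès (2010) change the gradient estimator and damp it. Jourdain and Lelong (2009) replace the recursion by sample average optimisation. Akyildiz (2022) studies Langevin versions under Lipschitz and dissipativity conditions. Perello and Akyildiz (2023) report numerical divergence of SGD, and analyse Adam and AdaGrad assuming bounded gradients. The difficulty is visible when the target is $\mathcal N(0,1)$ and the proposal is $\mathcal N(\theta,1)$, for then $\rho(\theta)=e^{\theta^2}$. This violates the linear growth condition of the Robbins–Monro theorem, a failure which is commonly taken to rule out the plain recursion.

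We ask what the stochastic gradient OAIS actually does when the projection is removed. For Gaussian proposals with an adapted mean, we prove three results.

1. With step-sizes $\beta t^{-\kappa}$, $0<\kappa\le1$, an integral test on the tails of the target decides global almost sure convergence (Theorem 1). The test does not involve $\beta$, $\kappa$, $N$ or the dimension. For $\pi(x)\propto\exp(-|x|^2\log^b(e+|x|))$ with $b\ge0$, global convergence holds exactly when $b\le1$.
2. For Gaussian tails and a distant starting point, the probability of being far from the optimum lies between two negative powers of $\log t$ (Theorem 2).
3. With a constant step-size, however small, the iterates diverge almost surely (Theorem 3).

The convergence is caused by the noise, since the recursion with exact gradients diverges. A distant proposal waits exponentially long for a sample of appreciable weight. That sample throws the parameter towards the target, and often beyond it. If the parameter happens to land well inside its previous radius, the step-size has by then become small enough to keep it there. We know of no earlier global convergence result for this recursion, nor of a characterisation of its stability.

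Some of our tools are borrowed. The divergence with exact gradients is the familiar overshooting of explicit schemes (see, e.g., Hutzenthaler et al., 2011). Lemma 4 is a lock-in estimate of a standard kind (cf. Borkar, 2002). Theorem 3 rests on a comparison with the oscillating random walk, which always jumps towards the origin but is transient when its jumps have tail index below $1/2$ (Kemperman, 1974; Rogozin and Foss, 1978). Its proof uses the power Lyapunov functions of that literature (Menshikov et al., 2018).

Section 2 describes the setting and Section 3 the algorithms. Section 4 contains the results and Section 5 discusses their scope. The longer proofs are collected in the Appendix.

### Notation

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$, $B(x,r)$ for a closed ball, and $(\varphi,\pi)=\int\varphi\,\mathrm d\pi$. The symbols $\wedge$ and $\vee$ denote minimum and maximum.

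The positive constants $c$ and $C$ may change from line to line. They may depend on the target, on $d,N,\beta,\kappa$, and on parameters declared fixed. Unless stated otherwise, they depend neither on the time nor on the position of the iterates. "For large $r$" means for all $r$ above a threshold with the same dependence.

## 2 Background

### 2.1 Importance sampling

Let $\pi=\Pi/Z_\pi$ be a density on $\mathbb R^d$, where only $\Pi$ can be evaluated. For a proposal $q_\theta$, put
$$W_\theta=\frac{\Pi}{q_\theta},\qquad R(\theta)=(W_\theta^2,q_\theta),\qquad\rho(\theta)=\frac{R(\theta)}{Z_\pi^2}=1+\chi^2(\pi\|q_\theta).$$
Given independent samples $x^{(1)},\dots,x^{(N)}$ from $q_\theta$, the self-normalised estimator is
$$(\varphi,\pi_\theta^N)=\frac{\sum_iW_\theta(x^{(i)})\varphi(x^{(i)})}{\sum_iW_\theta(x^{(i)})}.$$
For bounded $\varphi$ and $c_\varphi=4\|\varphi\|_\infty^2$, it satisfies
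$$\mathbb E\big[\big((\varphi,\pi)-(\varphi,\pi_\theta^N)\big)^2\big]\le c_\varphi\Big(1\wedge\frac{\rho(\theta)}N\Big).\tag{1}$$
The bound $c_\varphi$ is trivial, and the other one is Theorem 2.1 of Agapiou et al. (2017).

### 2.2 Gaussian proposals

From now on, $q_\theta=\mathcal N(\theta,I_d)$ with $\theta\in\mathbb R^d$. The next assumption is in force everywhere except in Section 4.6.

**Assumption 1.** We have $\Pi(x)=\Pi(0)e^{-V(x)}$ with $V(x)=|x|^2/2+G(x)$, where $G:\mathbb R^d\to\mathbb R$ is convex and $G\ge G(0)=0$.

The condition $G\ge G(0)$ only places the mode at the origin. It is no restriction, because the algorithms commute with translations. Examples include all posteriors with a standard Gaussian prior and a positive log-concave likelihood.

With $c_\Pi=(\Pi(0)/q_0(0))^2$, we have $W_\theta^2=c_\Pi e^{\psi_\theta}$, where
$$\psi_\theta(x)=|x-\theta|^2-2V(x)=|\theta|^2-2\theta^\top x-2G(x)\tag{2}$$
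is concave in $x$. The function $R(\theta)=q_0(0)^{-1}\int\Pi^2(x)e^{|x-\theta|^2/2}\mathrm dx$ is finite and smooth. Differentiating twice, and using $|x-\theta|^2\ge|\theta|^2/2-|x|^2$, gives
$$\nabla^2R(\theta)\succeq R(\theta)I_d\succeq Z_\pi^2I_d,\qquad R(\theta)\ge ce^{|\theta|^2/4}.\tag{3}$$
Hence $R$ has a unique minimiser $\theta^\star$. We set $\rho^\star=\rho(\theta^\star)$.

## 3 Algorithms

We use step-sizes $\gamma_t=\beta t^{-\kappa}$, where $\beta>0$ and $\kappa\in[0,1]$. The starting point $\theta_0$ is deterministic.

### 3.1 Exact gradient OAIS

The idealised recursion is
$$\theta_t=\theta_{t-1}-\gamma_t\nabla R(\theta_{t-1}).\tag{4}$$

### 3.2 Stochastic gradient OAIS

The practical scheme is Algorithm 2 of Akyildiz and Míguez (2021) with the projection deleted.

> **Algorithm 1** (Unprojected stochastic gradient OAIS). For $t\ge1$:
>
> 1. Draw $x_t^{(1)},\dots,x_t^{(N)}$ independently from $q_{\theta_{t-1}}$ and report $(\varphi,\pi^N_{\theta_{t-1}})$.
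> 2. Compute $\tilde g_t=\frac1N\sum_iW_{\theta_{t-1}}^2(x_t^{(i)})\,(\theta_{t-1}-x_t^{(i)})$.
> 3. Set $\theta_t=\theta_{t-1}-\gamma_t\tilde g_t$.

Let $\mathcal F_t$ be generated by the samples of the first $t$ iterations. Then $\mathbb E[\tilde g_t|\mathcal F_{t-1}]=\nabla R(\theta_{t-1})$. Since $\psi_\theta(\theta+\xi)\le-|\theta|^2-2\theta^\top\xi$, for each integer $k\ge1$ we also have
$$\mathbb E[|\tilde g_t|^{2k}|\mathcal F_{t-1}]\le C_ke^{C_k|\theta_{t-1}|^2}.\tag{5}$$

It is convenient to write the update as
$$\theta_t=\theta_{t-1}+\sum_{i=1}^Na_t^{(i)}(x_t^{(i)}-\theta_{t-1}),\qquad a_t^{(i)}=\exp\big(\psi_{\theta_{t-1}}(x_t^{(i)})-L_t\big),$$
where $L_t=\log(N/(c_\Pi\gamma_t))=L_1+\kappa\log t$. We call the $a_t^{(i)}$ *step weights* and define
$$S_t=\sum_ia_t^{(i)},\qquad F_t(y)=\mathbb P(a_t^{(1)}\ge y|\mathcal F_{t-1}),\qquad p_t=\mathbb E[a_t^{(1)}\wedge1|\mathcal F_{t-1}].$$
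The pair $(t,\theta_t)$ is a Markov chain. Statements about a deterministic initial state $(t_0,\theta_{t_0})$ therefore apply at stopping times as well.

**Remark 1.** For $N=1$, $\tilde g_t$ corresponds to the second of the two estimators that Lapeyre and Lelong (2011) use with truncation. The estimator of Arouna (2004) samples from a fixed distribution, and our results do not concern it. $\square$

## 4 Analysis

### 4.1 Divergence with exact gradients

**Proposition 1.** *For large $|\theta_0|$, the recursion (4) satisfies $|\theta_t|\ge2^t|\theta_0|$ for all $t$.*

*Proof.* Convexity gives $|\nabla R(\theta)|\ge(R(\theta)-R(0))/|\theta|$. By (3), $\beta|\nabla R(\theta)|\ge3|\theta|^2$ for large $|\theta|$. If $|\theta_{t-1}|\ge2^{t-1}|\theta_0|\ge t$, it follows that $|\theta_t|\ge3|\theta_{t-1}|^2/t-|\theta_{t-1}|\ge2|\theta_{t-1}|$. $\square$

In the rest of the paper, $(\theta_t)$ is generated by Algorithm 1.

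### 4.2 Estimates for the stochastic gradient steps

We describe the tails of the target by a radial profile.

**Assumption 2.** There are $M\ge1$ and a continuous $U:(0,\infty)\to(0,\infty)$ such that $U(v)/v^2$ is nondecreasing, $U(2v)\le MU(v)$, and
$$M^{-1}U(|x|)\le V(x)\le MU(|x|)\qquad\text{for }|x|\ge1.$$

Define $u(r)$ by $U(u(r))=r^2$, and put $\alpha(r)=u(r)/r$. Then $\alpha$ is nonincreasing and $r\alpha(r)$ increases to infinity. For large $r$ and any fixed $K$, Assumption 2 gives
$$V(x)\le3r^2\ \Rightarrow\ |x|\le Cu(r),\qquad\quad|x|\le Ku(r)\ \Rightarrow\ V(x)\le C_Kr^2.\tag{6}$$

We say that the target has *Gaussian tails* if $V(x)=\mathcal O(|x|^2)$ at infinity. We then take $U(v)=v^2$, so that $\alpha\equiv1$. In every other case $\alpha(r)\to0$. Thus $\alpha(r)\le1$ for large $r$.

The first lemma compares the step weights with a Pareto distribution whose index is of order $\alpha(r)$.

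**Lemma 1.** *Let $r=|\theta_{t-1}|$ be large.*

*(i) If $0<y\le y'\le e^{0.58r^2-L_t}$, then $F_t(y')\ge(y/y')^{0.399}F_t(y)$. Under Assumption 2, the exponent $0.399$ can be replaced by $C\alpha(r)$.*

*(ii) Under Assumption 2, if $e^{-r^2/5}\le y\le y'$, then $F_t(y')\le(y/y')^{c\alpha(r)}F_t(y)$.*

*Proof.* Given in Appendix A.1. $\square$

Although the length of a step is heavy-tailed, its direction is nearly deterministic.

**Lemma 2.** *Let $r=|\theta_{t-1}|$ be large. Then $p_t\le e^{-r^2/16}$, and there is an $\mathcal F_{t-1}$-measurable point $m_t$ with*
$$|m_t|\le r,\qquad\theta_{t-1}^\top m_t\le\tfrac58r^2,\qquad V(m_t)\le3r^2,\tag{7}$$
*such that $\Delta_t:=\sum_i(a_t^{(i)}\wedge1)|x_t^{(i)}-m_t|$ satisfies $\mathbb E[\Delta_t|\mathcal F_{t-1}]\le N\sqrt d\,p_t$.*

*Proof.* Given in Appendix A.2. $\square$

Note that (7) implies $3r/8\le|m_t-\theta_{t-1}|\le2r$. Since $a=(a\wedge1)(a\vee1)$, we can write
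$$\theta_t=(1-S_t)\theta_{t-1}+S_tm_t+e_t,\qquad|e_t|\le(1\vee S_t)\Delta_t.\tag{8}$$
Let $\tau$ be a stopping time such that $|\theta_{t-1}|$ is large for $t_0<t\le\tau$. Taking conditional expectations term by term, sums over this range satisfy
$$c\,\mathbb E\sum\Delta_t\ \le\ \mathbb E\sum p_t\ \le\ \mathbb E\sum(S_t\wedge1)\ \le\ N\,\mathbb E\sum p_t.\tag{9}$$

The next two lemmas show that a distant iterate barely moves for an exponentially long time, and that the recursion is stable within a radius of order $\sqrt{\log t}$.

**Lemma 3.** *Let $r=|\theta_{t_0}|$ be large. With probability at least $1-e^{-r^2/40}$, we have $|\theta_t-\theta_{t_0}|<1$ for all $t_0\le t\le t_0+e^{r^2/40}$.*

**Lemma 4.** *Let $\kappa>0$. There are an integer $k\ge1$ and constants $c_1,C_1>0$ such that*
$$Y_t:=t|\theta_t-\theta^\star|^{2k}+C_1/t$$
*satisfies $\mathbb E[Y_t|\mathcal F_{t-1}]\le Y_{t-1}$ on the event $\{|\theta_{t-1}|^2\le c_1\log t\}$, for every $t\ge2$.*

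*Proofs.* Given in Appendices A.3 and A.4. $\square$

### 4.3 An integral test for decreasing step-sizes

We divide the trajectory into stages, each of which ends once the step weights have accumulated to a fixed level. Lemma 5 is used to prove convergence and Lemma 6 to prove divergence.

**Lemma 5.** *Let Assumption 2 hold, fix $\varepsilon\in(0,1)$, and put $\delta=\varepsilon^2(1-\varepsilon)/8$. Let $r=|\theta_{t_0}|$ be large and define*
$$Q_t=\prod_{s=t_0+1}^t(1-S_s),\qquad\tau=\inf\{t>t_0:\ Q_t\le\varepsilon\ \text{ or }\ |\theta_t|\notin(\varepsilon r,2r]\}.$$

*(i) For every $A\ge1$, $\ \mathbb P(\tau<\infty,\ |\theta_\tau|\ge Ar)\le CA^{-c\alpha(r)}$.*

*(ii) With probability at least $c\alpha(r)$, either $\tau=\infty$ or $|\theta_\tau|\le(1-\delta)r$. If $\alpha\to0$, the same holds with $3\varepsilon$ in place of $1-\delta$.*

**Lemma 6.** *Let $r=|\theta_{t_0}|$ be large, let $t_0\le e^{r^2/2}$, and put $\bar\alpha=0.399$. There is a stopping time $\tau\in(t_0,e^{0.55r^2}]$ such that $|\theta_t|\ge0.99r$ for $t_0\le t<\tau$, and*

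*(i) $\mathbb P(|\theta_\tau|<2r)\le C\bar\alpha$;*

*(ii) $\mathbb P(|\theta_\tau|\ge Ar)\ge cA^{-\bar\alpha}-C/r$ for all $3\le A\le e^r$.*

*If Assumption 2 holds and $\alpha\to0$, the same is true with $\bar\alpha=C_0\alpha(r)$ for a constant $C_0$.*

*Proofs.* Given in Appendices A.5 and A.6. $\square$

Informally, a stage at radius $r$ ends in the stable region with probability of order $\alpha(r)$. Otherwise it increases $\log r$ by an amount of order $1/\alpha(r)$. The accumulated chance of capture is therefore measured by
$$\int_1^\infty\alpha(r)^2\,\frac{\mathrm dr}r=\frac{u(1)^2}2+\int_{u(1)}^\infty\frac{v\,\mathrm dv}{U(v)}.\tag{10}$$
This identity follows from $u(r)^2=u(1)^2+\int_{u(1)}^{u(r)}2v\,\mathrm dv$ and Fubini's theorem. Our main result confirms the informal picture.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $N\ge1$, $\beta>0$ and $\kappa\in(0,1]$.*

*(a) If $\int_1^\infty v\,\mathrm dv/U(v)=\infty$, then $\theta_t\to\theta^\star$ almost surely, for every $\theta_0\in\mathbb R^d$.*

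*(b) If $\int_1^\infty v\,\mathrm dv/U(v)<\infty$, then $\mathbb P(|\theta_t|\to\infty)$ tends to $1$ as $|\theta_0|\to\infty$.*

*Proof.* Given in Appendix A.7. $\square$

**Remark 2.** In case (a), inequality (1) and dominated convergence give
$$\limsup_{t\to\infty}\mathbb E\big[\big((\varphi,\pi)-(\varphi,\pi^N_{\theta_t})\big)^2\big]\le\frac{c_\varphi\rho^\star}N,$$
where $\rho^\star$ is the minimum over all of $\mathbb R^d$. The same holds for the averaged iterates, since they also converge to $\theta^\star$. In case (b), for compactly supported $\varphi$, the lower limit of the MSE is at least $(\varphi,\pi)^2\,\mathbb P(|\theta_t|\to\infty)$. $\square$

**Remark 3.** Bounded weights are usually regarded as the safe case in importance sampling. Yet the weights are bounded, locally uniformly in $\theta$, for every target in case (b), such as $V(x)=|x|^2/2+|x|^4$. For the stable target $\pi=q_0$, they are unbounded whenever $\theta\ne\theta^\star$. $\square$

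### 4.4 Convergence rate

**Theorem 2.** *Let Assumption 1 hold and let $\kappa\in(0,1]$.*

*(a) For large $|\theta_0|$ and all $t\ge2$,*
$$\mathbb P\big(|\theta_t|^2\ge\log t\big)\ge c(\log t)^{-1/5}.$$

*(b) If the target has Gaussian tails, there is $\eta>0$ such that, for every $\theta_0$ and all $t\ge2$,*
$$\mathbb P\big(|\theta_t-\theta^\star|>t^{-\eta}\big)\le\frac C{(\log t)^{\eta}},\qquad\mathbb E\big[\big((\varphi,\pi)-(\varphi,\pi^N_{\theta_t})\big)^2\big]\le\frac{c_\varphi\rho^\star}N+\frac{c_\varphi C}{(\log t)^{\eta}},$$
*where $C$ may depend on $\theta_0$.*

*Proof.* Given in Appendix A.8. $\square$

**Remark 4.** With projection and $\kappa=1/2$, one has $\mathbb E[\rho(\theta_t)]-\rho^\star=\mathcal O(\log t/\sqrt t)$ (Akyildiz and Míguez, 2021). Without it, part (a) and (3) give $\mathbb E[\rho(\theta_t)]\ge ct^{1/4}(\log t)^{-1/5}$ for large $|\theta_0|$, even when $\rho(\theta_t)\to\rho^\star$ almost surely. Theorem 1(a) therefore cannot be proved by bounding the expected objective.

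Part (a) also shows that reducing the failure probability to a small $\epsilon$ takes at least $\exp(c\epsilon^{-5})$ iterations. Almost sure convergence is thus compatible with simulations that appear to explode. $\square$

### 4.5 Divergence with constant step-sizes

**Theorem 3.** *Let Assumption 1 hold and let $\kappa=0$. Then $|\theta_t|\to\infty$ almost surely, for every $\beta>0$, $N\ge1$ and $\theta_0$.*

*Proof.* Given in Appendix A.9. $\square$

This includes the case where the initial proposal equals the target.

### 4.6 Multimodal and one-sided targets

The convergence result extends to some targets that are not log-concave or do not have full support.

**Proposition 2.** *Let $\kappa\in(0,1]$. In each of the following cases, $\theta_t$ converges almost surely to the minimiser of $R$, for every $\theta_0$.*

*(a) The target is $\Pi e^h$, where $h$ is bounded and measurable, and $\Pi$ satisfies Assumption 1 with Gaussian tails. Theorem 2(b) also holds in this case.*

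*(b) The dimension is $d=1$, Assumption 1 holds with a lower semicontinuous convex $G:\mathbb R\to[0,\infty]$, and $G(x)=\mathcal O(x^2)$ as $x\to+\infty$.*

*Proof.* Given in Appendix A.10. $\square$

After a translation, case (b) covers the Gaussian tail $\Pi(x)=\mathbf 1\{x\ge b\}q_0(x)$ and the Black–Scholes call $\Pi(x)=(e^{\sigma x}-b)_+q_0(x)$, where $b,\sigma>0$. Puts follow by reflection.

## 5 Conclusions

For Gaussian proposals with an adapted mean, the projection in OAIS plays two distinct roles. It is needed for global almost sure convergence when the tails of the target are light enough to make (10) finite, and only then within the class of Assumptions 1 and 2. It is needed for a polynomial rate from distant starting points for every target satisfying Assumption 1.

Several questions remain. The two exponents of $\log t$ in Theorem 2 do not match, and we have not tracked the dependence of the constants on $d$ and $N$. Our proofs use the concavity of the log-weights, so they do not cover adapted covariances or targets with tails heavier than those of the proposal. It would also be interesting to find the analogue of (10) for other exponential families.

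## A Appendix

### A.1 Proof of Lemma 1

Write $\theta=\theta_{t-1}$. We begin with an estimate that is also used in Appendix A.9. Let $\chi:\mathbb R^d\to[-\infty,\infty)$ be concave and finite near the origin, with $\chi(0)=r^2$. Put
$$\mathsf K_s=\{\chi\ge s\},\qquad J(s)=-\log q_\theta(\mathsf K_s).$$
Marginals of log-concave functions are log-concave (Prékopa, 1973). Applied to $(x,s)\mapsto q_\theta(x)\mathbf 1\{\chi(x)\ge s\}$, this shows that $J$ is convex. It is also nondecreasing, and finite for $s<r^2$. Let $J'$ be its right derivative.

For $\zeta\in(0,1)$, concavity gives $(1-\zeta)\mathsf K_s\subseteq\mathsf K_{s+\zeta(r^2-s)}$. Hence
$$q_\theta(\mathsf K_{s+\zeta(r^2-s)})\ge(1-\zeta)^d\int_{\mathsf K_s}q_\theta(x)\exp\big(-\zeta x^\top(\theta-x)-\zeta^2|x|^2/2\big)\,\mathrm dx.$$
Using $e^{-v}\ge1-v$ and letting $\zeta\downarrow0$, we obtain
$$J'(s)\le\frac{d+\sup_{x\in\mathsf K_s}x^\top(\theta-x)}{r^2-s},\qquad s<r^2.\tag{11}$$

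Now take $\chi=\psi_\theta$, so that $F_t(y)=\exp(-J(L_t+\log y))$. By (2), every $x\in\mathsf K_s$ satisfies
$$\theta^\top x\le(r^2-s)/2,\qquad2V(x)\le|x-\theta|^2-s.\tag{12}$$

*(i)* By convexity, it suffices to bound $J'$ at $s=0.58r^2$. With $w=\theta^\top x$, we have $x^\top(\theta-x)\le w-w^2/r^2$, which is increasing for $w\le r^2/2$. By (12), the supremum in (11) is at most $(r^2-s)(r^2+s)/(4r^2)$. Therefore $J'(s)\le0.395+d/(0.42r^2)\le0.399$.

For the second claim, let $x\in\mathsf K_s$ satisfy $x^\top(\theta-x)\ge0$. Then $|x-\theta|\le r$, so (12) and (6) give $|x|\le Cu(r)$. The supremum in (11) is thus at most $Cru(r)$, and $J'(s)\le C\alpha(r)$.

*(ii)* Let $s_1=-r^2/4$. For large $r$ and $y\ge e^{-r^2/5}$, we have $L_t+\log y\ge s_1$. It therefore suffices to show that $J'(s_1)\ge c\alpha(r)$.

Let $z$ be the point of $\mathsf K_{s_1}$ nearest to $\theta$, and put $D=|z-\theta|$. Since $0\in\mathsf K_{s_1}$, (12) and (6) give $3r/8\le D\le r$ and $|z|\le Cu(r)$. The convex set $\mathsf K_{s_1}$ lies in a half-space at distance $D$ from $\theta$, so $J(s_1)\ge D^2/2$.

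Put $\ell=u(r)/8\le r/8$ and $z'=z+\ell(\theta-z)/D$. By (6), on $B(z',1)$ we have $\psi_\theta\ge-2V\ge s_0:=-C'r^2$ for some $C'\ge1$. Hence $J(s_0)\le(D-\ell+1)^2/2+C$. By convexity,
$$J'(s_1)\ge\frac{J(s_1)-J(s_0)}{s_1-s_0}\ge\frac{(\ell-1)(D-\ell/2)-C}{C'r^2}\ge c\alpha(r).\qquad\square$$

### A.2 Proof of Lemma 2

Write $\theta=\theta_{t-1}$ and $L=L_t$, so that $L\ge-r^2/4$ for large $r$. Let $\xi\sim\mathcal N(0,I_d)$. Since $a\wedge1\le a^{1/4}$,
$$p_t\le e^{-L/4}\,\mathbb Ee^{-(r^2+2\theta^\top\xi)/4}=e^{-L/4-r^2/8}\le e^{-r^2/16}.$$

The probability density $\mu=q_\theta\cdot(e^{\psi_\theta-L}\wedge1)/p_t$ is proportional to $e^{-H}$, where $H=H_0\vee H_1$ and
$$H_0(x)=\tfrac12|x-\theta|^2,\qquad H_1(x)=\tfrac12|x+\theta|^2+2G(x)+L-r^2.$$
The function $H$ is $1$-strongly convex. Let $m=m_t$ be its minimiser.

If $|m|>r$, moving $m$ slightly towards the origin strictly decreases both $H_0$ and $H_1$. Hence $|m|\le r$. If $\psi_\theta(m)\ge L$, the rest of (7) follows from (12) with $s=-r^2/4$. Otherwise $H=H_1$ near $m$, so $m$ minimises $H_1$. Then $H_1(m)\le H_1(0)$ gives $0\le V(m)\le-\theta^\top m\le r^2$, and (7) holds again.

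Finally, $y\mapsto H(m+y)-|y|^2/2$ is convex and minimal at $0$, hence nondecreasing along rays. Let $X\sim\mu$. Given the direction of $X-m$, the density of $|X-m|$ is that of $|\xi|$ multiplied by a nonincreasing function. Thus $\mathbb E|X-m|\le\mathbb E|\xi|\le\sqrt d$. Since $\mathbb E[\Delta_t|\mathcal F_{t-1}]=Np_t\,\mathbb E|X-m|$, the proof is complete. $\square$

### A.3 Proof of Lemma 3

We use the subadditivity of $v\mapsto v\wedge1$ and the inequality $(av)\wedge1\le(a\wedge1)(1+v)$. While $|\theta_{t-1}-\theta_{t_0}|<1$, Lemma 2 gives
$$\mathbb E\big[|\theta_t-\theta_{t-1}|\wedge1\,\big|\,\mathcal F_{t-1}\big]\le Np_t\big(1+\sqrt d+2(r+1)\big)\le e^{-r^2/20}.$$
At the first time that $|\theta_t-\theta_{t_0}|\ge1$, these truncated increments have summed to at least $1$. By Markov's inequality, this happens within $e^{r^2/40}$ steps with probability at most $e^{-r^2/40}$. $\square$

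### A.4 Proof of Lemma 4

Choose $k\ge(6/\kappa)\vee(1/(\beta Z_\pi^2))$. By (5), we can choose $c_1$ so that, on the stated event,
$$\sigma_t^2:=\mathbb E[|\tilde g_t|^{2k}|\mathcal F_{t-1}]^{1/k}\le Ct^{\kappa/2}.$$
Put $y=\theta_{t-1}-\theta^\star$. By (3), $y^\top\nabla R(\theta_{t-1})\ge Z_\pi^2|y|^2$. Taylor's formula and then Young's inequality give
$$\begin{aligned}\mathbb E[|\theta_t-\theta^\star|^{2k}|\mathcal F_{t-1}]&\le(1-2kZ_\pi^2\gamma_t)|y|^{2k}+C\big(|y|^{2k-2}\gamma_t^2\sigma_t^2+\gamma_t^{2k}\sigma_t^{2k}\big)\\&\le(1-kZ_\pi^2\gamma_t)|y|^{2k}+C(\gamma_t\sigma_t^2)^k\\&\le(1-1/t)|y|^{2k}+C_1t^{-3}.\end{aligned}$$
Multiply by $t$ and use $t^{-2}+t^{-1}\le(t-1)^{-1}$. $\square$

### A.5 Proof of Lemma 5

All sums run over $t_0<t\le\tau$, and $\alpha$ stands for $\alpha(r)$. In this range, $\alpha(|\theta_{t-1}|)\ge\alpha(2r)\ge\alpha/2$. Before time $\tau$ we have $Q_t\in(\varepsilon,1]$, so $\sum(S_t\wedge1)\le1+\log(1/\varepsilon)$. By (9),
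$$\mathbb E\sum p_t\le C,\qquad\mathbb E\sum\Delta_t\le C.\tag{13}$$

*(i)* For $y\ge N$, Lemma 1(ii) and $F_t(1)\le p_t$ give
$$\mathbb P(S_t\ge y|\mathcal F_{t-1})\le NF_t(y/N)\le Cy^{-c\alpha}p_t.$$
By (13), outside an event of probability $Cy^{-c\alpha}+C/y$, we have $S_t<y$ and $\Delta_t<yr$ throughout the stage. If the stage ends, (8) then gives $|\theta_\tau|<2r+4yr+y^2r\le7y^2r$. Take $y=\sqrt{A/7}$, and enlarge $C$ to cover $A<7N^2$.

*(ii)* We first control the overshoot of $Q_t$. For $0<b\le1-\varepsilon$, Lemma 1(ii) applied between $b+\varepsilon/16$ and $b+\varepsilon/8$ gives
$$F_t(b+\varepsilon/8)\le(1-c\alpha)F_t(b).\tag{14}$$
Reveal $a_t^{(1)},a_t^{(2)},\dots$ in turn. Condition on the index at which their partial sum first reaches $b$, and on the earlier terms. By (14), with $b$ reduced by the sum of those terms, the overshoot is below $\varepsilon/8$ with probability at least $c\alpha$. The later terms are independent, and their sum exceeds $\varepsilon/8$ with probability at most $8Np_t/\varepsilon\le1/2$. Hence
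$$\mathbb P(b\le S_t\le b+\varepsilon/4\,|\,\mathcal F_{t-1})\ge c\alpha\,\mathbb P(S_t\ge b\,|\,\mathcal F_{t-1}).$$
Taking $b=1-\varepsilon/Q_{t-1}$ yields
$$\mathbb P(Q_t<3\varepsilon/4\,|\,\mathcal F_{t-1})\le(1-c\alpha)\,\mathbb P(Q_t\le\varepsilon\,|\,\mathcal F_{t-1}).$$
The events $\{t\le\tau,\ Q_t\le\varepsilon\}$ are disjoint. Summing over $t$ therefore gives $\mathbb P(\tau<\infty,\ Q_\tau<3\varepsilon/4)\le1-c\alpha$.

Consider the event
$$\mathcal E=\{\tau=\infty\ \text{ or }\ Q_\tau\ge3\varepsilon/4\}\cap\Big\{\sum\Delta_t\le\delta r\Big\}.$$
By (13), $\mathbb P(\mathcal E)\ge c\alpha-C/r$. This is at least $c\alpha/2$ for large $r$, because $r\alpha(r)\to\infty$.

Suppose that $\mathcal E$ occurs and $\tau<\infty$. Then $1-S_t\ge3\varepsilon/4$ throughout the stage. By (7),
$$|(1-S_t)\theta_{t-1}+S_tm_t|^2\le\big(1-\tfrac34S_t(1-S_t)\big)|\theta_{t-1}|^2.$$
Together with (8) and $|\theta_{t-1}|>\varepsilon r$, this gives
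$$|\theta_t|\le|\theta_{t-1}|-\tfrac14\varepsilon^2rS_t+\Delta_t.$$
In particular $|\theta_\tau|\le2r$, so either $|\theta_\tau|\le\varepsilon r$ or $Q_\tau\le\varepsilon$. In the first case both claims hold. In the second, $\sum S_t\ge1-Q_\tau\ge1-\varepsilon$, and summing the last display gives $|\theta_\tau|\le(1-\delta)r$. Moreover,
$$\theta_\tau=Q_\tau\theta_{t_0}+\sum\frac{Q_\tau}{Q_t}(S_tm_t+e_t),\qquad\sum\frac{Q_\tau}{Q_t}S_t=1-Q_\tau.$$
By (6) and (7), $|m_t|\le Cu(2r)$. Thus $|\theta_\tau|\le(\varepsilon+\delta+C\alpha)r$, which is at most $3\varepsilon r$ for large $r$ if $\alpha\to0$. $\square$

### A.6 Proof of Lemma 6

In this proof, $\delta=10^{-3}$ and $T=\lfloor e^{0.55r^2}\rfloor$. Define
$$\tau=T\wedge\inf\Big\{t>t_0:\ \sum_{s=t_0+1}^t(S_s+\Delta_s/r)\ge\delta\Big\}.$$
By (8) and induction, $|\theta_t-\theta_{t_0}|\le3\delta r$ for $t<\tau$. Sums below run over $t_0<t\le\tau$. Since $\sum(S_t\wedge1)\le2$, the bounds (13) hold here too.

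In this range $L_t\le L_1+0.55r^2$, while $0.58|\theta_{t-1}|^2\ge0.57r^2$. Lemma 1(i) therefore applies up to $y'=4e^r$, with either choice of $\bar\alpha$. For large $r$, both choices satisfy $1/r\le\bar\alpha\le1/2$. For $1\le y\le4e^r$, we obtain
$$p_t=\int_0^1F_t(v)\,\mathrm dv\le2y^{\bar\alpha}F_t(y).\tag{15}$$
Similarly,
$$\mathbb E\big[a_t^{(1)}\mathbf 1\{a_t^{(1)}<10\}\,\big|\,\mathcal F_{t-1}\big]=\int_0^{10}\big(F_t(v)-F_t(10)\big)\mathrm dv\le20\bar\alpha F_t(10)\le20\bar\alpha p_t.\tag{16}$$

On $B(0,1)$ we have $\psi_{\theta_{t-1}}\ge L_t$, so $F_t(1)\ge q_{\theta_{t-1}}(B(0,1))\ge e^{-0.51r^2}$. Since $T-t_0\ge e^{0.54r^2}$, the level $\delta$ is reached by time $T$ except with probability $\exp(-e^{0.03r^2})$. Together with (13), this shows that
$$\mathcal E=\Big\{\sum S_t\ge\delta/2,\ \ \sum\Delta_t\le\delta r/2\Big\}$$
has probability at least $1-C/r$. On $\mathcal E\cap\{S_\tau\ge10\}$, (8) gives
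$$|\theta_\tau|\ge S_\tau\big(\tfrac38(1-3\delta)-\delta\big)r-(1+3\delta)r\ge S_\tau r/4.\tag{17}$$

*(i)* By (16), (13) and Markov's inequality, the step weights smaller than $10$ sum to less than $\delta/2$, except with probability $C\bar\alpha$. If they do and $\mathcal E$ occurs, some step weight is at least $10$. This can only happen at time $\tau$, and (17) then gives $|\theta_\tau|\ge2r$.

*(ii)* Since $\mathbb P(\mathcal E)\ge1/2$, (9) gives $\mathbb E\sum p_t\ge c$. A value $S_t\ge4A$ ends the stage. Therefore, by (15),
$$\mathbb P(S_\tau\ge4A)\ge\mathbb E\sum F_t(4A)\ge cA^{-\bar\alpha}.$$
Intersect this event with $\mathcal E$ and apply (17). $\square$

### A.7 Proof of Theorem 1

**Part (a).** *Step 1: construction of the stages.* Call a state $(t,\theta)$ *trapped* if $16|\theta|^2\le c_1\log t$. Fix $\lambda\in(0,1/2)$ with $16\lambda^2\le c_1/40$. If $\alpha\to0$, take $\varepsilon=\lambda/3$ in Lemma 5 and put $K=1$. If $\alpha\equiv1$, take any $\varepsilon\in(0,1)$ and an integer $K$ with $(1-\delta)^K\le\lambda$. Then fix a large $r_*$, and an integer $t_*\ge2$ with $16r_*^2\le c_1\log t_*$.

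Set $\tau_0=t_*$. Given $\tau_j<\infty$, put $r_j=|\theta_{\tau_j}|\vee r_*$ and define $\tau_{j+1}$ as follows.

- If the state at $\tau_j$ is trapped, $\tau_{j+1}$ is the next exit time from $B(0,4r_j)$.
- Otherwise $|\theta_{\tau_j}|=r_j>r_*$, and $\tau_{j+1}$ is the stopping time of Lemma 5.

If $\tau_j=\infty$, all later times are infinite. Let $\nu=\sup\{j:\tau_j<\infty\}$. By construction,
$$|\theta_t|\le4r_j\qquad\text{for }\tau_j\le t<\tau_{j+1}.\tag{18}$$

*Step 2: two estimates.* We claim that, on $\{\tau_j<\infty\}$ and for $A\ge1$,
$$\mathbb P(\tau_{j+1}<\infty,\ r_{j+1}\ge Ar_j\,|\,\mathcal F_{\tau_j})\le CA^{-c\alpha(r_j)},\tag{19}$$
$$\mathbb P(\tau_{j+K+1}=\infty\,|\,\mathcal F_{\tau_j})\ge c\alpha(r_j).\tag{20}$$

If stage $j$ starts trapped, Lemma 4 applies throughout it. Optional stopping gives
$$\mathbb E\big[|\theta_{\tau_{j+1}}-\theta^\star|^{2k}\mathbf 1\{\tau_{j+1}<\infty\}\,\big|\,\mathcal F_{\tau_j}\big]\le Y_{\tau_j}/\tau_j\le(2r_j)^{2k}.$$
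For $A\ge4$, the left side of (19) is thus at most $(2/(A-1))^{2k}$. Taking $A=4$ shows that the stage never ends with probability at least $1/2$. Both claims follow in this case.

If stage $j$ starts untrapped, (19) is Lemma 5(i). For (20), consider the event that the conclusion of Lemma 5(ii) holds in each of the stages $j,\dots,j+K-1$ that starts untrapped. Its probability is at least $c\alpha(r_j)$, because either $K=1$ or $\alpha\equiv1$. On this event, one of the following occurs:

- $\tau_{j+K}=\infty$;
- one of these stages starts trapped;
- $|\theta_{\tau_{j+K}}|\le\lambda r_j$.

Discard the exceptional event of Lemma 3, whose probability is $e^{-r_j^2/40}=o(\alpha(r_j))$. In the third case we then have $\tau_{j+K}\ge e^{r_j^2/40}$, so stage $j+K$ starts trapped by the choice of $\lambda$. The first of these stages to start trapped is infinite with conditional probability at least $1/2$. This proves (20).

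*Step 3: boundedness.* At most $K+1$ indices $j$ satisfy both $\tau_j<\infty$ and $\tau_{j+K+1}=\infty$. Hence (20) gives $\mathbb E\sum_{j\le\nu}\alpha(r_j)\le C$.

Let $\Psi(r)=\int_{r_*}^r\alpha(v)^2\,\mathrm dv/v$. Since $\alpha$ is nonincreasing,
$$\big(\Psi(r_{j+1})-\Psi(r_j)\big)_+\le\alpha(r_j)^2\log_+(r_{j+1}/r_j).$$
By (19), the right side, restricted to $\{\tau_{j+1}<\infty\}$, has conditional mean at most $C\alpha(r_j)$. The positive increments of $\Psi(r_j)$ therefore have a finite sum almost surely. By (10), $\Psi(\infty)=\infty$, so $\sup_jr_j<\infty$. By (18), the iterates are almost surely bounded.

*Step 4: convergence.* For an integer $n\ge1$, start $Y_t$ at time $\lceil e^{n^2/c_1}\rceil$ and stop it as soon as $|\theta_t|>n$. By Lemma 4, the result is a nonnegative supermartingale given its initial state, so it is almost surely bounded. On $\{\sup_t|\theta_t|\le n\}$, this gives $|\theta_t-\theta^\star|^{2k}=\mathcal O(1/t)$. Take the union over $n$.

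**Part (b).** By (10), $\alpha\to0$ and the function
$$\Phi(r)=\alpha(r)+\int_r^\infty\alpha(v)^2\,\frac{\mathrm dv}v$$
decreases to $0$. For $r'=re^{1/\alpha(r)}$, monotonicity of $\alpha$ gives
$$\Phi(r)-\Phi(r')\ge\alpha(r)-\alpha(r')+\frac{\alpha(r')^2}{\alpha(r)}\ge\frac34\alpha(r).\tag{21}$$

Starting at $\tau_0=0$, apply Lemma 6 repeatedly with $\bar\alpha=C_0\alpha$, and write $r_j=|\theta_{\tau_j}|$. Stop at the first index $\nu$ for which $r_{\nu+1}<2r_\nu$. The lemma remains applicable until then, since $r_{j+1}\ge2r_j$ implies $\tau_{j+1}\le e^{0.55r_j^2}\le e^{r_{j+1}^2/2}$.

Take $A=e^{1/\alpha(r_j)}\in[3,e^{r_j}]$ in Lemma 6(ii). On $\{\nu\ge j\}$, the event $r_{j+1}\ge Ar_j$ then has conditional probability at least $c$. By (21),
$$\mathbb E\big[(\Phi(r_j)-\Phi(r_{j+1}))\mathbf 1\{\nu>j\}\,\big|\,\mathcal F_{\tau_j}\big]\ge c\alpha(r_j)\qquad\text{on }\{\nu\ge j\}.$$
Summing over $j$ gives $\mathbb E\sum_{j\le\nu}\alpha(r_j)\le C\Phi(|\theta_0|)$. Lemma 6(i) now yields $\mathbb P(\nu<\infty)\le C\Phi(|\theta_0|)$, which tends to $0$ as $|\theta_0|\to\infty$.

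On $\{\nu=\infty\}$, we have $|\theta_t|\ge0.99\cdot2^j|\theta_0|$ throughout stage $j$. Hence $|\theta_t|\to\infty$. $\square$

### A.8 Proof of Theorem 2

**Part (a).** Use Lemma 6 with $\bar\alpha=0.399$. Fix $A\ge3$ so large that the term $cA^{-0.399}$ in part (ii) is at least $2A^{-0.4}$. For large $|\theta_0|$, each successive stage then multiplies the radius by at least $A$ with conditional probability at least $A^{-0.4}$, provided the earlier stages did so.

Let $n$ be the least integer with $A^{2n}\ge40\log t$. The first $n$ stages all succeed with probability at least $A^{-0.4n}\ge c(\log t)^{-1/5}$. In that case $r_n^2\ge40\log t$. By Lemma 3, the next $t$ iterates remain within distance $1$ of $\theta_{\tau_n}$ with conditional probability at least $1/2$.

Suppose that all of this occurs. If $t\ge\tau_n$, then $|\theta_t|^2\ge(r_n-1)^2\ge\log t$. Otherwise $\tau_j\le t<\tau_{j+1}$ for some $j<n$, and $\log t\le0.55r_j^2\le|\theta_t|^2$.

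**Part (b).** Use the stages constructed for Theorem 1(a), with $\alpha\equiv1$. By (20), $\mathbb P(\nu\ge n)\le Ce^{-cn}$. By (19), there are $\eta_0\in(0,1/4]$ and $C_2\ge2$ such that
$$\mathbb E\big[(r_{j+1}/r_j)^{\eta_0}\mathbf 1\{\tau_{j+1}<\infty\}\,\big|\,\mathcal F_{\tau_j}\big]\le C_2.$$
Since $(W_\theta,q_\theta)=Z_\pi$, the Cauchy–Schwarz inequality gives $\mathbb E|\tilde g_t|^{1/4}\le C$. Hence $r_0=|\theta_{t_*}|\vee r_*$ has a finite moment of order $\eta_0$. By (18) and Markov's inequality,
$$\mathbb P\Big(\sup_{s\ge t_*}|\theta_s|>r\Big)\le Ce^{-cn}+CC_2^nr^{-\eta_0}.$$
The choice $n=\lfloor\eta_0\log r/(2\log C_2)\rfloor$ bounds this probability by $Cr^{-c}$.

For large $t$, take $r^2=\frac12c_1\log t$. Start $Y_s$ at time $\lceil\sqrt t\rceil$ and stop it on leaving $B(0,r)$. Lemma 4 gives
$$\mathbb E\Big[t|\theta_t-\theta^\star|^{2k}\,\mathbf 1\Big\{\sup_{s\ge t_*}|\theta_s|\le r\Big\}\Big]\le C\sqrt t\,(\log t)^k.$$
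Consequently,
$$\mathbb P\big(|\theta_t-\theta^\star|>t^{-1/(8k)}\big)\le C(\log t)^{-c}+Ct^{-1/4}(\log t)^k.$$
This proves the first inequality for a sufficiently small $\eta$. The second follows by conditioning on $\theta_t$ in (1), since $\rho$ is Lipschitz near $\theta^\star$. $\square$

### A.9 Proof of Theorem 3

Here $L_t=L$ is constant. Condition on $\theta_{t-1}=\theta$, with $r=|\theta|$ large. Put $z(x)=\theta^\top(\theta-x)/r^2$ and $y_i=a_t^{(i)}z(x_t^{(i)})$. Projecting the update onto $\theta$ gives
$$|\theta_t|\ge r\Big|1-\sum_iy_i\Big|.\tag{22}$$

Apply (11) to $\chi=\psi_\theta+\log z$, with $\chi=-\infty$ where $z\le0$. Since $x^\top(\theta-x)\le r^2/4$, we get $J'(s)\le1/3$ for $s\le r^2/5$.

Let $y$ have the law of $y_1$ conditioned to be positive, and let $w\in(0,2]$. The function $\bar F(v)=\mathbb P(y/w\ge v)$ is proportional to $\exp(-J(L+\log(wv)))$. It is therefore locally Lipschitz on $(0,v_r]$, where $v_r=\frac12e^{r^2/5-L}$, and satisfies $-v\bar F'(v)\le\bar F(v)/3$ almost everywhere there. This has two consequences:

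- on $(0,2)$, the density of $y/w$ is at most $\frac13\bar F(2)\,2^{1/3}v^{-4/3}$;
- on $[2,v_r]$, we have $\bar F(v)\ge\bar F(2)(2/v)^{1/3}$.

The function $f(v)=|1-v|^{-1/6}-1$ is positive on $(0,2)$ and decreases from $0$ on $[2,\infty)$. Hence
$$\mathbb Ef(y/w)\le\tfrac13\bar F(2)\,2^{1/3}\int_0^\infty f(v\wedge v_r)\,v^{-4/3}\,\mathrm dv.$$
As $r\to\infty$, the integral converges to $\int_0^\infty f(v)v^{-4/3}\mathrm dv$. In terms of the analytically continued beta function $\mathrm B$, the intervals $(0,1)$ and $(1,\infty)$ contribute $\mathrm B(-\frac13,\frac56)+3$ and $\mathrm B(\frac12,\frac56)-3$. By the reflection formula, their sum is
$$\mathrm B\big(\tfrac12,\tfrac56\big)\Big(1-\frac2{\sqrt3}\Big)<0.$$
Thus, for large $r$,
$$\mathbb E|w-y|^{-1/6}\le|w|^{-1/6}\qquad\text{for all }w\le2,\tag{23}$$
the case $w\le0$ being trivial.

If $z(x_t^{(i)})=-v\le0$, then (2) gives $|y_i|\le ve^{-L-r^2(1+2v)}\le1/N$. Condition on which of the $y_i$ are nonpositive, and on their values. Subtracting these from $1$ gives a number in $[1,2]$. The remaining $y_i$ are independent copies of $y$, and we subtract them one at a time using (23). By (22),
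$$\mathbb E\big[|\theta_t|^{-1/6}\,\big|\,\mathcal F_{t-1}\big]\le|\theta_{t-1}|^{-1/6}$$
whenever $|\theta_{t-1}|$ is large. By optional stopping, for large $n$, the chain started at radius $r>n$ ever enters $B(0,n)$ with probability at most $(n/r)^{1/6}$.

It remains to show that the chain leaves every ball almost surely. With a fixed positive probability, all the vectors $x_t^{(i)}-\theta_{t-1}$ lie within distance $1$ of $(2,0,\dots,0)$. While $\theta_{t-1}$ lies in a given ball, this event increases its first coordinate by at least a fixed amount, since $V$ is locally bounded. A bounded number of consecutive such steps forces an exit. Hence $\sup_t|\theta_t|=\infty$ almost surely, and the return estimate gives $|\theta_t|\to\infty$. $\square$

### A.10 Proof of Proposition 2

In both cases, (3) and (5) remain true, and hence so does Lemma 4. We take $\alpha\equiv1$.

**Part (a).** The factor $e^h$ multiplies each step weight by a number in $[1/\Lambda,\Lambda]$, where $\Lambda=e^{2\|h\|_\infty}$. Keep the points $m_t$ of the unperturbed target. The bounds on $p_t$ and $\mathbb E[\Delta_t|\mathcal F_{t-1}]$ in Lemma 2 then hold up to constant factors, so (8), (9) and Lemma 3 remain valid. Lemma 1(ii) becomes
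$$F_t(y')\le(\Lambda^2y/y')^cF_t(y).$$
This suffices for Lemma 5(i).

The only other use of Lemma 1(ii) was to prove (14). Choose $\varepsilon$ so close to $1$ that the last display gives $F_t(\varepsilon/8)\le\frac12F_t(1-\varepsilon)$. Then (14) holds for all $b\le1-\varepsilon$ by monotonicity. The proofs of Theorems 1(a) and 2(b) allow any fixed $\varepsilon$ when $\alpha\equiv1$, so they apply unchanged.

**Part (b).** The proofs of Lemmas 2 and 3 do not require $G$ to be finite. The proof of Lemma 1(ii) works when $\theta_{t-1}>0$. Indeed, in that case $z\in[0,5r/8]$, and an upper bound on $V$ is needed only on $B(z',1)\subseteq[0,r]$.

Take $\varepsilon=3/4$ in Lemma 5, so that $\delta=9/512$, and also end the stage if $\theta_t$ changes sign. The bounds (13) continue to hold.

Suppose that the stage starts at $r>0$. The event $\mathcal E$ of Appendix A.5 still has probability at least $c$. On this event $S_t\le7/16$, so
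$$\theta_t\ge(1-2S_t)\theta_{t-1}-\Delta_t\ge3r/32-\delta r>0.$$
The stage is therefore infinite or ends in $(0,(1-\delta)r]$.

Suppose instead that the stage starts at $-r$. By (13), $\sum\Delta_t\le\delta r$ with probability at least $1/2$. By (7), $m_t-\theta_{t-1}\ge9r/32$ throughout the stage. If the stage ends and $\sum\Delta_t\le\delta r$, then (8) gives
$$\theta_\tau\ge-r+\frac r4\sum S_t-\delta r.$$
If $Q_\tau\le\varepsilon$, then $\sum S_t\ge1/4$ and so $\theta_\tau\ge-(1-\delta)r$. The other ways of ending the stage give the same inequality, since $\theta_\tau<-2r$ is excluded.

Now repeat the proof of (20). From a negative untrapped state, with probability at least $c$, at most $K$ stages lead to an infinite stage, a trapped state or a positive state. From a positive untrapped state, the original argument applies. Thus (20) holds with $2K$ in place of $K$, and $\nu<\infty$ almost surely. By (18) the iterates are bounded, and Step 4 of Appendix A.7 gives convergence. $\square$

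## References

Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D. and Stuart, A. M. (2017). Importance sampling: intrinsic dimension and computational cost. *Statistical Science* 32(3), 405–431.

Akyildiz, Ö. D. (2022). Global convergence of optimized adaptive importance samplers. arXiv:2201.00409.

Akyildiz, Ö. D. and Míguez, J. (2021). Convergence rates for optimised adaptive importance samplers. *Statistics and Computing* 31(2). arXiv:1903.12044.

Arouna, B. (2004). Adaptative Monte Carlo method, a variance reduction technique. *Monte Carlo Methods and Applications* 10(1), 1–24.

Borkar, V. S. (2002). On the lock-in probability of stochastic approximation. *Combinatorics, Probability and Computing* 11(1), 11–20.

Bugallo, M. F., Elvira, V., Martino, L., Luengo, D., Míguez, J. and Djurić, P. M. (2017). Adaptive importance sampling: the past, the present, and the future. *IEEE Signal Processing Magazine* 34(4), 60–79.

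Hutzenthaler, M., Jentzen, A. and Kloeden, P. E. (2011). Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients. *Proceedings of the Royal Society A* 467, 1563–1576.

Jourdain, B. and Lelong, J. (2009). Robust adaptive importance sampling for normal random vectors. *Annals of Applied Probability* 19(5), 1687–1718.

Kemperman, J. H. B. (1974). The oscillating random walk. *Stochastic Processes and their Applications* 2(1), 1–29.

Lapeyre, B. and Lelong, J. (2011). A framework for adaptive Monte Carlo procedures. *Monte Carlo Methods and Applications* 17(1), 77–98.

Lemaire, V. and Pagès, G. (2010). Unconstrained recursive importance sampling. *Annals of Applied Probability* 20(3), 1029–1067.

Menshikov, M. V., Petritis, D. and Wade, A. R. (2018). Heavy-tailed random walks on complexes of half-lines. *Journal of Theoretical Probability* 31, 1819–1859.

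Perello, C. A. C. C. and Akyildiz, Ö. D. (2023). Adaptively optimised adaptive importance samplers. arXiv:2307.09341.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged)* 34, 335–343.

Rogozin, B. A. and Foss, S. G. (1978). Recurrency of an oscillating random walk. *Theory of Probability and its Applications* 23(1), 155–162.

Ryu, E. K. and Boyd, S. P. (2014). Adaptive importance sampling via stochastic convex programming. arXiv:1412.4845.
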